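# Lower Bounds and Sign Reversals for Collider Bias on Rank Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ and $Y$ be independent causes of a binary collider $C$, and suppose that each raises the probability of $C=1$ at every value of the other. For binary causes, Nguyen, Dafoe and Ogburn showed that collider bias is negative in at least one stratum of $C$, and that the bias from linear adjustment is proportional to the product of the two effects. We determine how far these conclusions extend when the causes are ordinal or continuous and association is measured by rank correlation within strata. Let $0<\delta\le\Delta$ be the two effects, measured by Somers' $D$. We prove that the stratum averages of Kendall's tau and Spearman's rho are negative. Their magnitudes are at least constant multiples of $\mathrm{var}(C)\,\delta^2/\log(e/\Delta)$ and $\mathrm{var}(C)\,\delta^2\sqrt\Delta$, respectively. Examples attain both bounds up to absolute constants for every prevalence of $C$ and all $\delta\le\Delta\le1/8$, so the product formula fails even in order of magnitude. For Gini's gamma, Blomqvist's beta and Winsorized versions of Spearman's rho, the sign rule also fails: bias can be positive in both strata.

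*Key words*: Collider bias; Correlation inequality; Kendall's tau; Ordinal variables; Selection bias; Spearman's rho.

## 1 Introduction

Stratifying on a common effect of two independent variables generally makes them dependent (Berkson, 1946). Because both directions of dependence can occur, it is useful to have rules that sign this *collider bias* from qualitative knowledge alone.

Nguyen et al. (2019) gave such rules for binary variables. If two independent causes act on a collider in the same direction, then bias is negative at one or both levels of the collider (their Corollary 1.1). Bias from linear regression adjustment is also negative, and it factors into the effects of the two causes (their Theorem 4 and Corollary 4.1). They proposed categorical causes as a subject for further work.

For ordinal causes, the usual measures of association are rank correlations. These present a difficulty that covariances do not. A covariance scores a value of $X$ identically in both strata, so its stratum average follows from the law of total covariance. A rank correlation scores each value by its position within its own stratum, and that position is itself distorted by selection.

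Several lines of work are related. Greenland (2003) and Ding and Miratrix (2015) quantify collider bias under no-interaction and linear models. Wellman and Henrion (1993), VanderWeele and Robins (2009) and Jiang and Ding (2017) sign it within a stratum using information on how the causes interact. For non-binary causes, Shahar and Shahar (2017) characterize when it vanishes, and Gkatzionis et al. (2023) compute it for regression coefficients under log-additive selection. Stratum averages of rank correlations have been studied as measures of adjusted association (Taylor, 1987; Spanhel and Kurz, 2016), and Zuyderhoff et al. (2024) discuss Simpson's paradox for Kendall's tau under confounding. We know of no earlier result that signs rank-scale collider bias for general ordered causes, or bounds it away from zero, under monotonicity alone.

We show that the sign rule holds for Kendall's tau and Spearman's rho. We also find, up to constants, the smallest bias compatible with given small effects on the collider. For two equal effects $\delta$, the binary order $\delta^2$ becomes $\delta^2/\log(1/\delta)$ for tau and $\delta^{5/2}$ for rho. The logarithmic loss resembles that in Talagrand's (1996) correlation inequality, although our proof does not use that inequality. For the other two classical rank correlations, those of Gini and Blomqvist, we construct a counterexample to the sign rule.

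Section 2 defines the measures of bias. Section 3 gives the bounds and the matching examples, Section 4 gives the sign reversals, and Section 5 discusses the results. All proofs are in the Appendix.

## 2 Notation and definitions

In the V structure $X\to C\leftarrow Y$, the variables $X$ and $Y$ are independent and real-valued, with arbitrary distributions. The collider is binary, with $t=\mathrm P(C=1)\in(0,1)$ and $\sigma^2=t(1-t)$. We say that the causes have *same-sign effects* if

$$p(x,y)=\mathrm P(C=1\mid X=x,Y=y)$$

is nondecreasing in each argument. Their interaction is otherwise unrestricted.

Primes on random variables denote independent copies. The effect of $X$ on $C$ is measured by Somers' $D$,

$$\delta_X=\mathrm E\{\mathrm{sgn}(X-X')\mid C=1,C'=0\},$$

and $\delta_Y$ is defined likewise. Under same-sign effects both lie in $[0,1]$. We write $\delta=\min(\delta_X,\delta_Y)$ and $\Delta=\max(\delta_X,\delta_Y)$.

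Kendall's tau and Spearman's rho in stratum $c$ are

$$\tau_c=\mathrm E\{\mathrm{sgn}(X-X')\,\mathrm{sgn}(Y-Y')\mid C=C'=c\},$$

$$\rho_c=3\,\mathrm E\{\mathrm{sgn}(X-X')\,\mathrm{sgn}(Y-Y'')\mid C=C'=C''=c\}.$$

Ties are allowed. The marginal coefficients are zero, so $\tau_c$ and $\rho_c$ are the stratum-specific biases. The biases due to adjustment for $C$ are

$$\bar\tau=t\tau_1+(1-t)\tau_0,\qquad \bar\rho=t\rho_1+(1-t)\rho_0 .$$

For binary causes, $\tau_c$ and $\rho_c$ are two and three times the conditional covariance. The factorization of Nguyen et al. then takes the form

$$\bar\tau=-2\sigma^2\delta\Delta,\qquad \bar\rho=-3\sigma^2\delta\Delta. \tag{1}$$

If $\delta=0$, one cause has no effect on $C$ and there is no bias. We assume $\delta>0$ throughout.

## 3 Bias on the Kendall and Spearman scales

### 3.1 Bounds on bias in the V structure

**Theorem 1 (Kendall V-bias theorem).** *In the V structure with same-sign effects,*

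$$\frac{\sigma^2\delta^2}{2048\,\log(e/\Delta)}\;\le\;-\bar\tau\;\le\;5\sigma^2\delta\Delta .$$

*If the cause with the smaller effect takes at most $L$ values, then also $-\bar\tau\ge\sigma^2\delta^2/(L-1)$.*

**Theorem 2 (Spearman V-bias theorem).** *In the V structure with same-sign effects,*

$$\frac{\sigma^2\delta^2\sqrt\Delta}{350}\;\le\;-\bar\rho\;\le\;9\sigma^2\delta\Delta .$$

The upper bounds say that (1) never understates the bias by more than a factor of three. The lower bounds give the sign rule.

**Corollary 2.1 ($C$-specific V-bias corollary).** *With same-sign effects, $\tau_c<0$ for at least one level of $C$, and $\rho_c<0$ for at least one level of $C$.*

The conclusion carries over to tau-b and the Goodman–Kruskal gamma, which have the sign of $\tau_c$. If the two causes act in opposite directions, reversing one of them shows that the same statements hold with positive bias.

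### 3.2 Colliders that attain the lower bounds

The next theorem shows that, for small effects, only the constants in the lower bounds can be improved.

**Theorem 3 (Minimal V-bias theorem).** *Let $0<t<1$ and $0<\delta\le\Delta\le1/8$. Each of the following is achieved by a V structure with same-sign effects, $\mathrm P(C=1)=t$, $\delta_X=\Delta$ and $\delta_Y=\delta$.*

*(a) For any integer $1\le N\le\frac12\log_2\{1/(2\Delta)\}$: $Y$ has at most $2N+1$ levels and $-\bar\tau\le20\sigma^2\delta^2/N$. For the largest such $N$,*

$$-\bar\tau\le \frac{90\,\sigma^2\delta^2}{\log(e/\Delta)} .$$

*(b) $X$ has at most four levels, $Y$ has at most three, and $-\bar\rho\le26\,\sigma^2\delta^2\sqrt\Delta$.*

In these examples, $Y$ matters only when the two causes are both high or both low. The Spearman example uses one threshold at each end, and the Kendall example uses a geometric sequence of thresholds.

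Theorems 1 and 3 reveal a difference between the two scales. With equal effects and a bounded number of levels, Kendall bias keeps the binary order $\delta^2$. Spearman bias can drop to order $\delta^{5/2}$ with only a few levels.

### 3.3 An extension to the Y and M structures

In the Y structure we condition on a binary child $D$ of the collider. In the M structure, $X\leftarrow A\to C\leftarrow B\to Y$, the collider's parents are independent real-valued variables $A$ and $B$.

**Theorem 4 (Rank-scale extension theorem).**

*(a) In the Y structure, suppose $X$ and $Y$ have same-sign effects on $C$, and $C$ has a positive effect on $D$. Then Theorems 1 and 2 hold with $D$ in place of $C$. Moreover, Kendall bias due to adjustment for $D$ equals $\mathrm{corr}(C,D)^2$ times that due to adjustment for $C$.*

*(b) In the M structure, suppose $A$ and $B$ have same-sign effects on $C$. If the laws of $A$ given $X=x$ and of $B$ given $Y=y$ are stochastically nondecreasing in $x$ and $y$, then Theorems 1 and 2 hold for $(X,Y,C)$.*

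## 4 Bias on other rank scales

For continuous causes, let $K_c$ be the joint distribution function, in stratum $c$, of the within-stratum percentile ranks $(U,V)$. Blomqvist's beta and Gini's gamma are

$$\mathrm{Bl}_c=4K_c(\tfrac12,\tfrac12)-1,\qquad \mathrm{Gi}_c=4\int_0^1\{K_c(u,u)+K_c(u,1-u)\}\,du-2 .$$

The first is the correlation obtained by dichotomizing both variables at their stratum medians. For $0<\omega<1/2$, the *$\omega$-Winsorized Spearman correlation* is the correlation of $U$ and $V$ after each is clipped to $[\omega,1-\omega]$.

**Theorem 5 (Sign reversal theorem).** *Let $X$ and $Y$ be independent and uniform on $[0,1]$, and let $\varepsilon>0$ satisfy $\varepsilon+\varepsilon^2\le1/2$. Set $p=0$ on $[0,\varepsilon]^2$, $p=1$ on $[1-\varepsilon,1]^2$, and $p=1/2$ elsewhere. The effects are same-sign, with $t=1/2$ and $\delta=\Delta=4\varepsilon^2(1-\varepsilon)$. At both levels of $C$:*

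*(a) $\tau_c=-2\varepsilon^4$ and $\rho_c=-12\varepsilon^5(1-\varepsilon)$;*

*(b) $\mathrm{Bl}_c=4\varepsilon^4$;*

*(c) $\mathrm{Gi}_c\ge\varepsilon^4$ if $\varepsilon\le1/10$;*

*(d) the $\omega$-Winsorized Spearman correlation is positive if $\varepsilon+\varepsilon^2\le\omega$.*

For a concrete case, take $\varepsilon=1/3$. Patients in the top third on two independent severity scores are always admitted, those in the bottom third on both are never admitted, and the rest are admitted with probability one half. Among admitted and non-admitted patients alike, Kendall's tau is $-2/81$, but the median-split correlation is $+4/81$.

Part (d) shows that the sign rule for Spearman's rho is lost under any fixed amount of Winsorizing, however small.

## 5 Discussion

The table summarizes the results for $t=1/2$ and equal same-sign effects $\delta\to0$.

| Causes and scale | Largest possible signed bias due to adjustment |
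|---|---|
| Binary, Kendall or Spearman | $-\Theta(\delta^2)$ |
| Ordered, Kendall | $-\Theta(\delta^2/\log(1/\delta))$ |
| Ordered, Spearman | $-\Theta(\delta^{5/2})$ |
| Continuous, Gini or Blomqvist | at least a positive multiple of $\delta^2$ |

One consequence is a way to rule out an explanation. If the population value of Kendall's tau is positive in both strata of a binary variable, the association cannot be due solely to same-sign effects of independent causes on that variable. The same holds for Spearman's rho. The inference is invalid for a median split.

We have not optimized the constants. Our results concern a single binary collider and marginally independent causes. Theorem 4(b) orders each latent variable given its observed child, and we leave open whether ordering the child given the latent variable would suffice.

## Appendix

After a reduction to uniform causes, we establish three lemmas and then derive the theorems from them. Integrals without limits run over $[0,1]$.

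### Reduction and notation

Write $X$ and $Y$ as quantile transforms of independent uniform variables. Passing to these uniforms amounts to breaking ties independently at random. It preserves the monotonicity of $p$ and the values of $\delta_X,\delta_Y,\tau_c,\rho_c$. We may therefore take $X$ and $Y$ to be uniform.

Replacing $(X,Y,C)$ by $(1-X,1-Y,1-C)$ if necessary, assume $t\le1/2$. Exchanging the causes if necessary, assume $\delta_Y\le\delta_X$. Put

$$r=\frac t{1-t}\le1,\qquad f=\frac pt-1 .$$

The function $f$ is bounded, nondecreasing in each argument, at least $-1$, and has integral zero. The densities in strata 1 and 0 are $1+f$ and $1-rf$.

Let $f_X(x)=\int f(x,y)\,dy$ and $f_Y(y)=\int f(x,y)\,dx$, and define

$$\alpha(x)=-\int_0^xf_X,\qquad \beta(y)=-\int_0^yf_Y,\qquad a=\int\alpha=\iint xf,\qquad b=\int\beta=\iint yf .$$

Both $\alpha$ and $\beta$ are concave and vanish at 0 and 1. Hence $0\le\alpha\le2a$, $0\le\beta\le2b$, and $\iint\alpha f=\iint\beta f=0$.

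The distribution functions of $X$ in strata 1 and 0 are $x-\alpha$ and $x+r\alpha$. Thus $\delta_X=2(1+r)\int\alpha\,d(x-\alpha)=2a/(1-t)$, and similarly for $Y$. It follows that

$$0<b\le a,\qquad \Delta/4\le a\le\Delta/2,\qquad 4rb^2=\sigma^2\delta^2,\qquad 4rab=\sigma^2\delta\Delta. \tag{2}$$

Call $w$ a *weight* if it is nondecreasing and $y/2\le w(y)\le1$ on $[0,1]$. For weights $w$ and $\tilde w$, define

$$T=\frac{b^2}2+\iint\{\alpha(x)-b\}f(x,y)w(y),\qquad \tilde T=\frac{b^2}2+\iint\{\beta(y)-b\}f(x,y)\tilde w(x).$$

Let $\bar w=\int w$ and $n(x)=\int f(x,y)\{w(y)-\bar w\}\,dy$. Chebyshev's association inequality gives $n\ge0$. Since $\int(\alpha-b)f_X=0$,

$$T=\frac{b^2}2+\int(\alpha-b)\,n. \tag{3}$$

Let $\mu$ be the Stieltjes measure of $f_Y$ on $(0,1)$, so that $\int s(1-s)\,d\mu=2b$. Set

$$\Gamma(s,s')=\min(s,s')\{1-\max(s,s')\},\qquad W=\iint\Gamma^2\,d\mu\,d\mu .$$

We also use an elementary bound. If $z\ge0$, $Z=\int z$, and $\int_0^yz\le Ky$ for all $y$, then

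$$\int yz(y)\,dy\ \ge\ \int_0^{Z/K}(Z-Ky)\,dy=\frac{Z^2}{2K}. \tag{4}$$

### Lemmas

**Lemma 1.** *(a) With $w(y)=y$, we have $-\bar\tau=4r(2T+R)$, where $W/4\le R\le2b^2$.*

*(b) Let $\theta=(1-r)/2$. Then $w=y-\theta\beta$ and $\tilde w=x-\theta\alpha$ are weights, and $-\bar\rho=12r(T+\tilde T)$.*

*Proof.* (a) Let $Q$ be the symmetric bilinear form with kernel $\mathrm{sgn}(x-x')\,\mathrm{sgn}(y-y')$, and write $Q(g)=Q(g,g)$. Since $Q(1)=0$,

$$\bar\tau=tQ(1+f)+(1-t)Q(1-rf)=rQ(f). \tag{5}$$

Since $f$ has integral zero,

$$Q(f)=-4\int_{x<x',\;y>y'}f(x,y)f(x',y').$$

For bounded nondecreasing $g$ and $h$,

$$\iint_{y>y'}g(y)h(y')-2\int yg\int(1-y)h=\iint\kappa(s,s')\,dg(s)\,dh(s'), \tag{6}$$

where $\kappa(s,s')=\{s^2(1-s')^2-(s-s')_+^2\}/2$. Indeed, the left side is bilinear, vanishes if $g$ or $h$ is constant, and equals $\kappa(s,s')$ for $g=1_{(s,1]}$ and $h=1_{(s',1]}$.

If $s\le s'$, then $\kappa=\Gamma^2/2$. If $s>s'$, then $s(1-s')=\Gamma+(s-s')$, so $\kappa=\Gamma\{s(1-s')+s-s'\}/2$. In both cases,

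$$\Gamma^2/2\le\kappa\le s(1-s)s'(1-s').$$

Apply (6) to $g=f(x,\cdot)$ and $h=f(x',\cdot)$, and integrate over $x<x'$. The product term contributes

$$2\iint_{x<x'}\{\tfrac12f_X(x)+n(x)\}\{\tfrac12f_X(x')-n(x')\}=2\int\alpha n-b^2=2T .$$

Let $R$ be the contribution of the right side of (6). The two bounds on $\kappa$ are symmetric, and the Stieltjes measures of $f(x,\cdot)$ average to $\mu$. Therefore $W/4\le R\le(2b)^2/2$.

(b) The function $w$ is a mixture of $y$ and the distribution function $y-\beta$, with at least half its mass on $y$. So it is a weight, and so is $\tilde w$. With $u=x-\frac12$ and $v=y-\frac12$,

$$\begin{aligned}\frac{\bar\rho}{12}&=t\iint(1+f)(u-\alpha)(v-\beta)+(1-t)\iint(1-rf)(u+r\alpha)(v+r\beta)\\&=r\Big\{ab-\iint f(\alpha v+\beta u)+(1-r)\iint f\alpha\beta\Big\}.\end{aligned}\tag{7}$$

The expression in braces equals $ab-\iint\alpha fw-\iint\beta f\tilde w$. Since $\iint fw=b$ and $\iint f\tilde w=a$, this is $-(T+\tilde T)$. ∎

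The next lemma is the main step. Because $\max\alpha>a\ge b$, the set $\{\alpha\ge b\}$ is an interval $[x_1,x_2]$ with $0<x_1<x_2<1$. On this interval, $\int_0^x(\alpha-b)$ increases strictly from a negative value to a value above $a-b$. Hence there are points $\eta\le\eta_R$ in $(x_1,x_2)$ with

$$\int_0^\eta(\alpha-b)=0=\int_{\eta_R}^1(\alpha-b).$$

Define

$$d=\alpha(\eta)-b,\qquad m=\int_0^{x_1}(b-\alpha)=\int_{x_1}^\eta(\alpha-b),\qquad z(y)=\int_0^\eta\{\alpha(x)-b\}f(x,y)\,dx .$$

**Lemma 2.** *We have $z\ge0$ and $\int z=(b^2-d^2)/2$. For every weight $w$,*

$$T\ \ge\ \frac{d^2}8+\frac12\int yz(y)\,dy\ \ge\ \min\Big\{\frac{b^2}{16},\ \frac{d^2}8+\frac{b^4}{64m}\Big\}. \tag{8}$$

*The same holds for $\tilde T$, with the corresponding quantities $y_1,\tilde d,\tilde m,\tilde z$ defined from $\beta$ at the same level $b$.*

*Proof.* By the choice of $\eta$,

$$z(y)=\int_0^\eta\{\alpha(x)-b\}\{f(x,y)-f(x_1,y)\}\,dx, \tag{9}$$

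and this integrand is nonnegative. Also $\int z=-\int_0^\eta(\alpha-b)\alpha'=(b^2-d^2)/2$. In the same way, $z_R(y)=\int_{\eta_R}^1(b-\alpha)f\,dx$ is nonnegative and has integral at most $b^2/2$.

Split the integral in (3) at $\eta$ and $\eta_R$:

- The left part equals $\int wz-\bar w(b^2-d^2)/2$.
- The middle part is nonnegative.
- The right part equals $-\int(w-\bar w)z_R$, which is at least $-(1-\bar w)b^2/2$.

Adding these gives $T\ge\int wz+\bar wd^2/2$. The first inequality in (8) follows from $w\ge y/2$ and $\bar w\ge1/4$.

For the second inequality, we may assume $d^2<b^2/2$, so that $\int z\ge b^2/4$. Since $1+f\ge0$,

$$z(y)=\int_0^\eta(\alpha-b)(1+f)\,dx\le\int_{x_1}^\eta(\alpha-b)(1+f)\,dx .$$

The right side is nondecreasing in $y$ and has integral $m-d^2/2$. Hence $\int_0^yz\le my$, and (4) gives $\int yz\ge b^4/(32m)$.

The only relation between $\alpha$ and $b$ that we used is $\int\alpha\ge b>0$. This also holds for $\beta$, which proves the statement for $\tilde T$. ∎

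Lemmas 1 and 2 already give the sign rule. To obtain the rates, we show that $T$ can be small only if stratum 1 lacks mass in a thin corner of the square.

**Lemma 3.** *Let $0<y_0\le1$, and suppose $T\le b^2y_0/16$ for some weight. Then there is $x_*\le x_1$ such that $G(y)=-\int_0^{x_*}\int_0^yf(x,s)\,ds\,dx$ satisfies $G(y_0)\ge b/8$. Moreover, for $0<y<1$,*

$$G(y)\le\frac{by}a,\qquad -\int_0^{x_*}f(x,y)\,dx\le\frac{b+\beta(y)}y. \tag{10}$$

*Proof.* By (8), $d^2\le b^2/2$ and $\int yz\le b^2y_0/8$. Therefore $\int_0^{y_0}z\ge b^2/4-b^2/8=b^2/8$.

Put $g(x)=\int_0^{y_0}f(x,y)\,dy$. Monotonicity gives $g\le y_0f_X$, so $\int_{x_1}^\eta(\alpha-b)g\le-y_0d^2/2\le0$. Integrating by parts,

$$\frac{b^2}8\le\int_0^{x_1}(\alpha-b)g=\int_0^{x_1}\Big(-\int_0^xg\Big)\alpha'(x)\,dx .$$

On $[0,x_1]$, $\alpha'$ is nonnegative and has integral $b$. Thus $-\int_0^{x_*}g\ge b/8$ for some $x_*\le x_1$.

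Concavity gives $b=\alpha(x_1)\ge x_1\max\alpha\ge x_1a$. Since $f\ge-1$, we get $G(y)\le x_1y\le by/a$.

Finally, monotonicity in $x$ gives

$$G(y)-\alpha(x_*)=\int_0^{x_*}\int_y^1f(x,s)\,ds\,dx\le x_*\beta(y),$$

so $G\le b+\beta$. Monotonicity in $y$ gives $-\int_0^{x_*}f(x,y)\,dx\le G(y)/y$. ∎

### Proof of Theorem 1

Take $w(y)=y$. From (3), $\alpha\le2a$ and $\int n=b$, we have $T\le2ab-b^2/2$. Thus $2T+R\le5ab$, and (2) gives the upper bound.

If $Y$ has at most $L$ levels, then $\mu$ consists of at most $L-1$ atoms $s_i$. Keeping only the diagonal terms and using the Cauchy–Schwarz inequality,

$$W\ge\sum_i\big[s_i(1-s_i)\mu\{s_i\}\big]^2\ge\frac{4b^2}{L-1}.$$

Since $T\ge0$, Lemma 1 gives $-\bar\tau\ge\sigma^2\delta^2/(L-1)$.

For the general lower bound, it suffices to show

$$2T+W/4\ge\frac{b^2}{2048\log(e/\Delta)}.$$

Put $y_0=1/192$. If $T>b^2y_0/16$, then $2T>b^2/1536$ and we are done. Otherwise apply Lemma 3. From $b/8\le G(y_0)\le by_0/a$ we obtain $y_0\ge a/8$.

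For $0<y\le1/2$, define

$$\psi(y)=\int_0^{x_*}\{f(x,\tfrac12)-f(x,y)\}\,dx,$$

so that $0\le\psi(y)\le\mu[y,\frac12]$. On $(0,\frac12]^2$ we have $\Gamma\ge\min(s,s')/2$. Hence

$$W\ge\frac14\int_0^{1/2}2y\,\mu[y,\tfrac12]^2\,dy\ge\frac12\int_0^{1/2}y\psi^2 .$$

By (10) and $\beta\le2b$,

$$\int_{a/32}^{y_0}\psi\ \ge\ G(y_0)-G(a/32)-6by_0\ \ge\ \frac b8-\frac b{32}-\frac b{32}=\frac b{16}.$$

The Cauchy–Schwarz inequality now gives

$$\frac{b^2}{256}\le\log\Big(\frac{32y_0}a\Big)\int_0^{1/2}y\psi^2\le2W\log\frac1{6a}\le2W\log\frac e\Delta,$$

which is the required bound. ∎

### Proof of Theorem 2 and Corollary 2.1

Use the weights of Lemma 1(b). As above, $T\le2ab-b^2/2$. The analogue of (3) for $\tilde T$, with $\beta\le2b$, gives $\tilde T\le ab+b^2/2$. So $T+\tilde T\le3ab$, which is the upper bound.

For the lower bound we prove

$$T+\tilde T\ge b^2\sqrt a/512. \tag{11}$$

By (2), this implies $-\bar\rho\ge3\sigma^2\delta^2\sqrt\Delta/1024$, which suffices. Both $T$ and $\tilde T$ are nonnegative by Lemma 2.

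*First suppose $a\ge4b$.* Let $x_3$ be the first point at which $\alpha=2b$. Concavity gives $\int_0^{x_3}(\alpha-b)\ge0$, so $\eta\le x_3$. It also gives $\alpha'\ge\max\alpha-2b\ge a/2$ on $[0,x_3]$. Therefore

$$d^2=2\int_{x_1}^\eta(\alpha-b)\alpha'\ge am .$$

Since $am/8+b^4/(64m)\ge b^2\sqrt{a/128}$, (8) gives $T\ge b^2\sqrt a/16$.

*Now suppose $a<4b$.* It is enough to show that $T$ or $\tilde T$ is at least $b^{5/2}/256$. Put $y_0=\sqrt b/16$. We may assume $T\le b^{5/2}/256=b^2y_0/16$, so Lemma 3 applies. Recall that $y_1$ is the first point at which $\beta=b$.

If $y_1\le32y_0$, concavity gives $\tilde m\le by_1/2\le b^{3/2}$. Then (8) gives $\tilde T\ge b^{5/2}/64$.

If $y_1>32y_0$, the analogue of (9) gives

$$\tilde z(x)\ \ge\ \zeta(x):=\int_0^{y_0}\{b-\beta(y)\}\{f(x,y_1)-f(x,y)\}\,dy\ \ge0 .$$

We claim that $\int\zeta\ge b^2/32$. Concavity of $\beta$, which is still increasing at $y_1$, gives $-b/y_1\le f_Y(y_1)\le0$. If $\beta(y_0)\ge b/2$, then

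$$\int\zeta=\int_0^{y_0}(b-\beta)\{\beta'+f_Y(y_1)\}\ge\frac{3b^2}8-\frac{b^2y_0}{y_1}\ge\frac{b^2}{32}.$$

If $\beta(y_0)<b/2$, restrict the integral to $x\le x_*$ and use Lemma 3:

$$\int\zeta\ge\frac b2\Big\{G(y_0)+y_0\int_0^{x_*}f(x,y_1)\,dx\Big\}\ge\frac b2\Big(\frac b8-\frac{2by_0}{y_1}\Big)\ge\frac{b^2}{32}.$$

This proves the claim.

Next, $\zeta(x)\le by_0\{1+f(x,y_1)\}$. This upper bound is nondecreasing in $x$ and has integral at most $by_0$, so $\int_0^x\zeta\le by_0x$. By (8) and (4),

$$\tilde T\ge\frac12\int x\zeta\ge\frac{(b^2/32)^2}{4by_0}=\frac{b^{5/2}}{256}.$$

This proves (11). The corollary follows because a negative weighted average has a negative term. ∎

### Proof of Theorem 3

By reflection we may take $t\le1/2$. Put $a=(1-t)\Delta/2\le1/16$, $b=(1-t)\delta/2$ and $\lambda=b/a$.

For $0<\varepsilon\le1/2$, let $k_\varepsilon$ be the uniform density on $[1-\lambda\varepsilon,1]\times[1-\varepsilon,1]$ minus the uniform density on $[0,\lambda\varepsilon]\times[0,\varepsilon]$. Given $\varepsilon_1,\dots,\varepsilon_N\in[2\sqrt a,\frac12]$ with mean $\bar\varepsilon$, let $k$ be the mean of the $k_{\varepsilon_j}$. With $\phi(x)=\mathrm{sgn}(x-\frac12)$, set

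$$f=Mk+\gamma\phi,\qquad M=\frac b{1-\bar\varepsilon}\le2b,\qquad \gamma=4\{a-M(1-\lambda\bar\varepsilon)\}\le4a .$$

We have $\gamma\ge0$ because $(1-\lambda)\{1-(1+\lambda)\bar\varepsilon\}\ge0$. So $f$ is nondecreasing in each argument. It also satisfies

$$\iint f=0,\qquad\iint xf=a,\qquad\iint yf=b,\qquad |f|\le\frac{2b}{4\lambda a}+4a\le1 .$$

Thus $p=t(1+f)$ defines a collider with the prescribed prevalence and effects. Since $p$ is constant on the cells of a grid, we may replace $X$ and $Y$ by their cell indices. These have at most $2N+2$ and $2N+1$ levels.

(a) Take $\varepsilon_j=2^{-j}$. This is allowed because $2^{-N}\ge\sqrt{2\Delta}\ge2\sqrt a$, and it gives $\bar\varepsilon\le1/N$.

Points in opposite corners are concordant. For independent points in the $i$th and $j$th rectangles of one corner, the expected product of signs is $(1-2^{-|i-j|})^2$. Therefore

$$-Q(k)=\frac2{N^2}\sum_{i,j}\big\{1-(1-2^{-|i-j|})^2\big\}\le\frac{12}N. \tag{12}$$

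Also $Q(\phi)=0$, and

$$-Q(\phi,k)=2\iint k(x,y)(2y-1)\min(x,1-x)\le2\lambda\bar\varepsilon .$$

Hence $-Q(f)\le48b^2/N+32b^2\bar\varepsilon\le80b^2/N$. By (5) and (2), $-\bar\tau\le20\sigma^2\delta^2/N$.

For the largest allowed $N$ we have $1/\Delta<8\cdot4^N$, so $\log(e/\Delta)\le4.5N$. This gives the second bound.

(b) Take $N=1$ and $\varepsilon=2\sqrt a$. Reflection through the center of the square changes the sign of $f$ and preserves $\alpha\beta$, so $\iint f\alpha\beta=0$. Direct integration gives

$$\iint f\alpha v=\tfrac12M(1-\varepsilon)(M+\gamma\lambda\varepsilon),\qquad \iint f\beta u=\tfrac12M^2(1-\lambda\varepsilon)+\tfrac14\gamma b .$$

Substitute these in (7), with $a=M(1-\lambda\varepsilon)+\gamma/4$ and $b=M(1-\varepsilon)$:

$$-\frac{\bar\rho}{12r}=M^2\Big\{\frac{(1+\lambda)\varepsilon}2-\lambda\varepsilon^2\Big\}+\frac{b\gamma\lambda\varepsilon}2. \tag{13}$$

The right side is at most $6b^2\varepsilon$. So $-\bar\rho\le36\sigma^2\delta^2\sqrt a\le26\sigma^2\delta^2\sqrt\Delta$. ∎

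### Proof of Theorem 4

(a) Let $q>0$ be the risk difference for the effect of $C$ on $D$. Then

$$\mathrm P(D=1\mid X=x,Y=y)-\mathrm P(D=1)=q\{p(x,y)-t\},$$

so $X$ and $Y$ have same-sign effects on $D$. Identity (5) holds for every $t$ and can be written $\bar\tau=Q(p-t)/\sigma^2$. Replacing $C$ by $D$ multiplies this by $q^2\sigma^2/\mathrm{var}(D)=\mathrm{corr}(C,D)^2$.

(b) The pairs $(A,X)$ and $(B,Y)$ are independent. Hence $\mathrm P(C=1\mid X=x,Y=y)$ is the mean of the nondecreasing function $\mathrm P(C=1\mid A,B)$ under the product of the two conditional laws. It is therefore nondecreasing in $x$ and $y$. Together with the independence of $X$ and $Y$, this is all that Theorems 1 and 2 require. ∎

### Proof of Theorem 5

Reflection through the center of the square exchanges the two strata and preserves each coefficient in the theorem. So each coefficient has the same value in both strata.

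Here $f=Mk_\varepsilon$ with $M=\varepsilon^2$, $\lambda=1$, $\gamma=0$ and $r=1$. Thus $a=b=\varepsilon^2(1-\varepsilon)$, which gives the stated effects. Part (a) follows from (5) and the equalities in (12) and (13), which hold for any $\varepsilon\le1/2$.

For the other parts, work in stratum 1. The intervals $[0,\varepsilon]$ and $[1-\varepsilon,1]$ have probabilities $l=\varepsilon-\varepsilon^2$ and $h=\varepsilon+\varepsilon^2$, both at most $1/2$. Define

$$J_s(u)=\min(u/s,1)-u,\qquad S(u)=J_l(u)+J_h(1-u).$$

The $u$-quantile of either cause is $u+MS(u)$. The stratum has density $1+Mk_\varepsilon$, so

$$\begin{aligned}K_1(u,v)&=\{u+MS(u)\}\{v+MS(v)\}-M\{u+J_l(u)\}\{v+J_l(v)\}\\&\quad+M\{u-J_h(1-u)\}\{v-J_h(1-v)\}\\&=uv+M^2S(u)S(v)-MJ_l(u)J_l(v)+MJ_h(1-u)J_h(1-v).\end{aligned}$$

On $[l,1-h]^2$ this reduces to

$$K_1(u,v)-uv=M^2+M(u+v-1).$$

Taking $u=v=1/2$ proves (b). By Hoeffding's covariance identity, the Winsorized covariance is the integral of $K_1-uv$ over $[\omega,1-\omega]^2$. When $h\le\omega$, this integral is $M^2(1-2\omega)^2>0$, which proves (d).

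For (c), note that for $s\le1/2$,

$$\int J_s^2+\int J_s(u)J_s(1-u)\,du=\frac{(1-s)^2}3+\frac16-\frac{s^2}3=\frac12-\frac{2s}3 .$$

Also $0\le S\le1$ and $\int S=1-\varepsilon$. So each of $\int S^2$ and $\int S(u)S(1-u)\,du$ is at least $1-2\varepsilon$. Since $h-l=2M$,

$$\mathrm{Gi}_1\ge4\Big\{M^2(2-4\varepsilon)-\frac23M(h-l)\Big\}=4\varepsilon^4\Big(\frac23-4\varepsilon\Big).$$

This is at least $\varepsilon^4$ when $\varepsilon\le1/10$. ∎
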